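# Which Estimators Maximize Reversed Submartingales and U-Processes?

Claude

*Autonomous unpublished manuscript*

We study the inverse of the consistency problem for families of reversed submartingales: the estimator is given and the criterion is sought. The observations are i.i.d. and the parameter space is compact metric. Every symmetric estimator is the only maximum point of a bounded Lipschitz family of reversed submartingales, free of the unknown law, whose limit is maximal exactly at the accumulation points of the estimator. A U-process, with a kernel of possibly infinite order, can be used instead if and only if the estimator agrees with its leave-one-out values whenever these agree with each other. For upper semicontinuous U-processes that are dominated from above and have unique maximum points, we find all possible triples of maximum point, maximal value and limit function. Finally, a kernel of infinite order can settle a tie between two parameters for good, while an integrable kernel of finite order cannot. This follows from a one-sided growth theorem for centered U-statistics that requires only a first moment.

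*AMS subject classifications.* Primary 60G42, 62F12. Secondary 60F15, 60G09.

*Key words and phrases:* Reversed submartingale, U-process, empirical maximum, information function, jackknife, unanimity, tie.

## 1. Introduction

**1.** Peskir [15] considers random criteria $h_n(\omega,\theta)$ that are reversed submartingales in $n$ and converge to a nonrandom *information function* $I(\theta)$. His main theorem extends the consistency proof of Wald [18], in the form given by Hoffmann-Jørgensen [11]. Suppose that the criteria are measurable, upper semicontinuous and dominated from above, and that the submartingale inequality passes to suprema. Then their maximum points approach the set $M$ on which $I$ is maximal. The leading examples are the *U-processes*

$$h_n(\omega,\theta)=\frac1{n!}\sum_{\sigma}z(X_{\sigma_1},\dots,X_{\sigma_n},X_{n+1},\dots;\theta)\tag{1.1}$$

where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. An unusual feature of [15] is that the kernel $z$ may depend on the whole sequence. We say that it has *order* $m$ if it depends only on the first $m$ coordinates.

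**2.** We ask *which estimators are covered by this theory*. A constant criterion is maximized by every estimator, so two demands are made. The given estimator $\hat\theta_n$ should be the only maximum point of $h_n$ for every $n$. The set $M$ should be the set of its accumulation points, so that the consistency theorem recovers its true limiting behavior. Throughout, the observations are i.i.d., the parameter space is compact metric, and $\hat\theta_n$ is symmetric in the first $n$ observations.

**3.** For reversed submartingales there is no restriction on the estimator (Theorem 2.1). The criterion can be taken bounded, Lipschitz, free of the unknown law, and computable from the sample whenever the estimator is. Hence a functional can be estimated consistently if and only if such a criterion identifies it (Corollary 2.2).

For U-processes there is exactly one restriction (Theorem 3.4), which we call *unanimity*:

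(1.2) *If all $n+1$ leave-one-out estimates from a sample of size $n+1$ coincide, then their common value is the estimate from the full sample.*

One may also prescribe the maximal values and the information function. Theorem 3.5 gives necessary and sufficient conditions for this within the upper semicontinuous kernels dominated from above. The kernels in both theorems generally have infinite order.

**4.** One of the conditions concerns ties. If $M$ has two points, the leave-one-out estimates must disagree infinitely often. The estimator itself may nevertheless be eventually constant, but this cannot happen for integrable kernels of finite order. Indeed, we show in Theorem 4.2 that the U-statistics $U_n$ of any symmetric kernel $f$ of order $m$ with mean zero satisfy

$$\limsup_{n\to\infty}\,n^{m/2}U_n\ \ge\ c_m\,(Ef^2)^{1/2}\qquad\text{a.s.}\tag{1.3}$$

where $c_m>0$, and $Ef^2=\infty$ is allowed. For $f\ne0$ the left side can be finite only if $m$ is even and $f$ is square integrable and canonical.

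**5.** The characterizations of maximizing rules known to us deal with criteria of order one, and rest on an axiom about merging two samples. See Young [19] for scoring rules, Gilboa and Schmeidler [7] for likelihood rankings, and Barczy and Páles [2] for roots of estimating equations. Condition (1.2) takes the place of that axiom when the order is unrestricted. Le Cam and Schwartz [13] gave a topological criterion for the existence of consistent estimators, and Corollary 2.2 is a variational counterpart. The leave-one-out inequality (2.4) below is used by Manole and Ramdas [14]. Corollary 3.6 is related to Gilat's theorem [6] that a nonnegative submartingale has the law of the modulus of a martingale.

For $m=1$, Theorem 4.2 is classical; see Chung and Fuchs [4] and Stone [17]. For higher orders, Giné and Zinn [8] showed that two-sided stochastic boundedness of $n^{m/2}U_n$ forces $f$ to be square integrable and canonical. The necessary and sufficient conditions of Latała and Zinn [12] and Adamczak and Latała [1] also concern two-sided bounds. We know of no earlier proof, under a first moment alone, that a nonzero centered U-statistic of higher order must change sign infinitely often. Our proof uses Bonami's inequality [3], as does [12], together with the idea from Gundy [9] that comparable conditional moments control the overshoot of a martingale.

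## 2. Maximums of reversed submartingales

**1.** Let $\mathbb X$ be a standard Borel space. Let $\Omega=\mathbb X^{\mathbf N}$ have coordinates $X_j$, and let $P=\pi^{\mathbf N}$ for a law $\pi$ on $\mathbb X$. Let $(\Theta,d)$ be a compact metric space with $d\le1$.

The group $\mathcal P_n$ permutes the first $n$ coordinates, and $\mathcal S_n$ denotes the $\sigma$-algebra of Borel sets invariant under it. Put

$$A_nf(\omega)=\frac1{n!}\sum_{\sigma\in\mathcal P_n}f(\omega_\sigma).\tag{2.1}$$

This is a version of $E(f\mid\mathcal S_n)$ for every $\pi$, and $A_nA_k=A_n$ for $k\le n$. Let $\omega^{n,i}$ be $\omega$ with the coordinates $i$ and $n+1$ interchanged. If $f$ is $\mathcal S_n$-measurable, then

$$A_{n+1}f(\omega)=\frac1{n+1}\sum_{i=1}^{n+1}f(\omega^{n,i}).\tag{2.2}$$

There are only countably many finite permutations. Hence every set of full measure contains a Borel set of full measure that is invariant under all of them.

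**2.** An *estimator* is a sequence of $\mathcal S_n$-measurable maps $\hat\theta_n:\Omega\to\Theta$. A sequence of functions is *observable* if its $n$-th member depends on $\omega$ only through $X_1,\dots,X_n$.

For $G$ in a countable base of $\Theta$, the event that $\hat\theta_n\in G$ infinitely often is trivial by the Hewitt-Savage law. So the set of accumulation points of $\{\hat\theta_n\}$ is a.s. equal to a nonrandom closed set $C=C_\pi\neq\emptyset$.

Given criteria $h_n(\omega,\theta)$, we write

$$h_n^*(F)=\sup_{\theta\in F}h_n(\theta),\qquad I(\theta)=\lim_{n\to\infty}Eh_n(\theta),\qquad \beta=\sup_\Theta I,\qquad M=\{I=\beta\}.$$

The estimator is the *strict maximum* of $\{h_n\}$ if a.s., for all $n$, the only maximum point of $h_n(\omega,\cdot)$ is $\hat\theta_n(\omega)$. We call $\{h_n\}$ *admissible* if for all $n$:

(2.3) $h_n$ takes values in $[0,1]$, is $\mathcal S_n$-measurable in $\omega$, and is $1$-Lipschitz in $\theta$;

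(2.4) $h_{n+1}\le A_{n+1}h_n$ everywhere on $\Omega\times\Theta$.

For every $\pi$, an admissible family consists of reversed submartingales. It satisfies the hypotheses of Theorem 3.3 in [15], since (2.4) has no exceptional set and therefore passes to suprema. By the reversed submartingale theorem and the Lipschitz condition, $h_n\to I$ uniformly on $\Theta$ a.s.

**Theorem 2.1**

*For every estimator $\{\hat\theta_n\}$ there is an admissible family $\{h_n\}$, not depending on $\pi$, such that:*

(2.5) *$\hat\theta_n(\omega)$ is the only maximum point of $h_n(\omega,\cdot)$, for all $n$ and all $\omega$;*

(2.6) *$M=C$ for every $\pi$.*

*If the estimator is observable, then so is the family.*

**Proof.** Take a probability measure $\mu$ on $\Theta$ with full support. For nonempty $K\subset\Theta$ put $\Phi(K)=\int d(t,K)\,\mu(dt)$. Then $0\le\Phi\le1$, and $\Phi$ decreases as $K$ grows. The function $\theta\mapsto\Phi(K\cup\{\theta\})$ is $1$-Lipschitz, and

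$$\Phi(K\cup\{\theta\})=\Phi(K)\iff\theta\in\bar K.\tag{2.7}$$

Indeed, if $\theta\notin\bar K$, then $d(t,\theta)<d(t,K)$ for all $t$ near $\theta$. Define

$$u_n(\theta)=2^{-n}+\sum_{k=1}^n2^{-k}\,\Phi\big(\{\theta,\hat\theta_k,\hat\theta_{k+1},\dots,\hat\theta_n\}\big),\qquad h_n=A_nu_n.\tag{2.8}$$

Property (2.3) and the assertion on observability are clear. Since $u_{n+1}\le u_n$, we have $h_{n+1}\le A_{n+1}u_n=A_{n+1}h_n$.

(2.5): By (2.7) each summand in (2.8) is maximal at $\hat\theta_n$, and the summand with $k=n$ is maximal nowhere else. Since $\hat\theta_n(\omega_\sigma)=\hat\theta_n(\omega)$ for $\sigma\in\mathcal P_n$, the function $h_n(\omega,\cdot)$ is an average of functions having the same unique maximum point.

(2.6): Put $K_k=\{\hat\theta_j\mid j\ge k\}$. Bounded convergence gives

$$I(\theta)=\sum_{k\ge1}2^{-k}E\Phi(K_k\cup\{\theta\})\le\sum_{k\ge1}2^{-k}E\Phi(K_k).$$

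By (2.7), equality holds if and only if $\theta\in\bigcap_k\bar K_k$ a.s., that is, if and only if $\theta\in C$. As $C\neq\emptyset$, we get $M=C$. $\square$

**Corollary 2.2**

*Let $\Pi$ be any set of laws on $\mathbb X$, and let $T:\Pi\to\Theta$. The following are equivalent:*

(2.9) *There are Borel statistics $T_n(X_1,\dots,X_n)$ in $\Theta$ that converge in probability to $T(\pi)$ for every $\pi\in\Pi$.*

(2.10) *There is an observable admissible family with $M=\{T(\pi)\}$ for every $\pi\in\Pi$.*

**Proof.** Fix finite ordered $1/n$-nets $D_n$ in $\Theta$. Under (2.10), the first maximum point of $h_n$ on $D_n$ converges a.s. to $T(\pi)$, by uniform convergence.

Assume (2.9). We symmetrize by the usual subsampling device. Put $k=\lfloor\sqrt n\rfloor$ and $L_n(\theta)=A_n\,d(\theta,T_k)$. Let $\hat\theta_n$ be the first minimum point of $L_n$ on $D_n$. Hoeffding's inequality for U-statistics [10] gives

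$$P\{L_n(\theta)>EL_n(\theta)+\varepsilon\}\le\exp(-2\lfloor n/k\rfloor\varepsilon^2).$$

Hence $L_n(T(\pi))\to0$ a.s. By the triangle inequality,

$$d(\hat\theta_n,T(\pi))\le L_n(\hat\theta_n)+L_n(T(\pi))\le2L_n(T(\pi))+1/n.$$

Thus $C_\pi=\{T(\pi)\}$, and Theorem 2.1 applies. $\square$

## 3. Maximums of U-processes

**1.** A U-process is a family $h_n=A_nz$, where the kernel $z$ is a Borel function on $\Omega\times\Theta$. We call it *regular* if:

(3.1) $z(\omega,\cdot)$ is upper semicontinuous with values in $[-\infty,\infty)$, each $z(\cdot,\theta)$ is integrable, and $E\sup_\theta z(\theta)<\infty$.

Suprema over Borel sets are $P$-measurable by the projection theorem. These are the assumptions under which U-processes are shown to be consistent in [15], except that we admit the value $-\infty$, as is customary for log-likelihoods. We recall Wald's argument in the form needed below.

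**Lemma 3.1**

*For a regular U-process, $I$ is upper semicontinuous, and $h_n^*(F)\to\max_FI$ a.s. and in $L^1$ for every nonempty closed set $F$.*

**Proof.** Let $z_{\theta,r}$ be the supremum of $z$ over the open ball with center $\theta$ and radius $r$. Monotone convergence gives $Ez_{\theta,r}\downarrow I(\theta)$ as $r\downarrow0$. This proves the first assertion.

Given $c>\max_FI$, cover $F$ by finitely many such balls with $Ez_{\theta_j,r_j}<c$. Let $t$ maximize $I$ on $F$. Then $h_n(t)\le h_n^*(F)\le\max_jA_nz_{\theta_j,r_j}$. The two bounds converge a.s. and in $L^1$ to constants in $[I(t),c]$. Let $c\downarrow I(t)$. $\square$

**2.** Fix an estimator. We say that it *splits at $n$* if the points $\hat\theta_n(\omega^{n,i})$, $1\le i\le n+1$, are not all equal. These points are the values of $\hat\theta_n$ on the $\mathcal P_{n+1}$-orbit of $\omega$, so the event belongs to $\mathcal S_{n+1}$. The estimator is *unanimous* if a.s.

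$$\hat\theta_{n+1}=\hat\theta_n\quad\text{for every $n$ at which there is no split.}\tag{3.2}$$

Our kernels are built from the distance to the path of the estimator. Put

$$\rho_n(\theta)=\min_{k\le n}d(\theta,\hat\theta_k),\qquad\rho_\infty=\inf_n\rho_n,\qquad\bar\rho_n=A_{n+1}\rho_n,\qquad\delta_n=\min_\theta\bar\rho_n(\theta).$$

Let $w_n=\rho_n/\bar\rho_n$ where $\delta_n>0$, and $w_n=1$ where $\delta_n=0$. Then $w_n$ is nonnegative and continuous in $\theta$. Since $\bar\rho_n$ and $\delta_n$ are $\mathcal S_{n+1}$-measurable,

$$A_{n+1}w_n=1.\tag{3.3}$$

In the next two statements, $\Omega_0$ is a Borel set that is invariant under finite permutations and on which (3.2) holds.

**Lemma 3.2**

*On $\Omega_0$ we have, for all $n$ and $\theta$:*

(3.4) *$A_n\rho_n(\theta)=0$ if and only if $\theta=\hat\theta_n$;*

(3.5) *$\delta_n>0$ if and only if the estimator splits at $n$.*

*If $P(\Omega_0)=1$, then moreover:*

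(3.6) *$E\rho_\infty(\theta)=0$ if and only if $\theta\in C$.*

**Proof.** (3.4)-(3.5): Statement (3.4) is clear for $n=1$. Assume it for $n$. By (2.2), $\bar\rho_n(\omega,\theta)=0$ if and only if $\theta=\hat\theta_n(\omega^{n,i})$ for all $i$. This gives (3.5) for $n$. Together with (3.2) it also shows that $\bar\rho_n(\theta)=0$ implies $\theta=\hat\theta_{n+1}$.

Now $\rho_{n+1}(\theta)=\min\{\rho_n(\theta),d(\theta,\hat\theta_{n+1})\}$, and the second entry is constant on $\mathcal P_{n+1}$-orbits. So $A_{n+1}\rho_{n+1}(\theta)=0$ if and only if $\bar\rho_n(\theta)=0$ or $\theta=\hat\theta_{n+1}$. This is (3.4) for $n+1$.

(3.6): If $\theta\in C$, then $\rho_\infty(\theta)=0$ a.s. Otherwise there is an $n$ for which $t_n=\inf_{k\ge n}d(\theta,\hat\theta_k)$ is positive with positive probability. The variable $t_n$ is $\mathcal S_n$-measurable, and $\rho_\infty(\theta)=\min\{\rho_n(\theta),t_n\}$. By (3.4), $A_n\rho_\infty(\theta)>0$ on $\Omega_0\cap\{t_n>0\}$. $\square$

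**Proposition 3.3**

*Let $q:\Theta\to[0,\infty)$ be Borel. For $k\ge1$ let $\Delta_k:\Omega_0\to[0,\infty)$ be $\mathcal S_{k+1}$-measurable and vanish where there is no split at $k$. Put*

$$g=q\rho_\infty+\sum_{k\ge1}\Delta_kw_k,\qquad g_n=q\,A_n\rho_\infty+\sum_{k\ge n}\Delta_k\,A_nw_k.$$

*Then on $\Omega_0$:*

(3.7) *$A_ng=g_n+\sum_{k<n}A_n\Delta_k$, where the last sum does not depend on $\theta$;*

(3.8) *$g_n\ge0$ and $g_n(\hat\theta_n)=0$.*

*If in addition each $\Delta_k$ is positive where there is a split at $k$, then:*

(3.9) *$g_n(\theta)>0$ for $\theta\ne\hat\theta_n$, provided that $q(\theta)>0$ or there is a split at some $k\ge n$.*

**Proof.** (3.7): For $k\ge n$ the factor $\Delta_k$ is $\mathcal S_n$-measurable. For $k<n$, (3.3) gives $A_n(\Delta_kw_k)=A_nA_{k+1}(\Delta_kw_k)=A_n\Delta_k$.

(3.8): For $n\le k\le\infty$ and $\sigma\in\mathcal P_n$ we have $\rho_k(\omega_\sigma,\hat\theta_n(\omega))=0$. So $A_n\rho_k$ vanishes at $\hat\theta_n$. If $n\le k<\infty$ and $\Delta_k>0$, then $A_nw_k=(A_n\rho_k)/\bar\rho_k$ by (3.5). Thus every term of $g_n$ vanishes at $\hat\theta_n$.

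(3.9): Let $k\ge n$ be the first index with a split, and put $k=\infty$ if there is none. By (3.2) the estimator is constant from time $n$ up to time $k$. The same holds at each $\omega_\sigma$ with $\sigma\in\mathcal P_n$. Hence $A_n\rho_k(\theta)=A_n\rho_n(\theta)$, which is positive by (3.4). If $k<\infty$, the term of $g_n(\theta)$ with index $k$ is positive. If $k=\infty$, then $q(\theta)>0$ and the first term is positive. $\square$

**3.** We can now give the two characterizations.

**Theorem 3.4**

*For every estimator there is a kernel $z$, not depending on $\pi$, with $|z|\le2$ and Lipschitz constant $3$ in $\theta$, such that for every $\pi$ the following are equivalent:*

(3.10) *The estimator is the strict maximum of some U-process with a real-valued kernel.*

(3.11) *The estimator is unanimous.*

(3.12) *The estimator is the strict maximum of $\{A_nz\}$, and for this process $M=C$.*

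**Proof.** By (2.2), any U-process has $h_{n+1}(\omega,\cdot)$ equal to the mean of the functions $h_n(\omega^{n,i},\cdot)$. A common maximum point of these functions maximizes their mean. So (3.10) implies (3.11). Clearly (3.12) implies (3.10).

On all of $\Omega$ put $\Delta_k=2^{-k}\delta_k^2$ and

$$z=-\rho_\infty-\sum_{k\ge1}\Delta_kw_k.$$

The functions $\rho_k$ and $\bar\rho_k$ are $1$-Lipschitz with values in $[0,1]$. So where $\delta_k>0$, the function $w_k$ is at most $1/\delta_k$ and has Lipschitz constant at most $2/\delta_k^2$. This gives the stated bounds on $z$.

Assume (3.11), and choose $\Omega_0$ of full measure. By (3.5), Proposition 3.3 applies with $q=1$ and $z=-g$. It shows that $\hat\theta_n$ is the only maximum point of $A_nz$. By (3.3), $I(\theta)=-E\rho_\infty(\theta)-\sum_kE\Delta_k$. So $M=C$ by (3.6). $\square$

**Theorem 3.5 (Maximum points, maximal values and information)**

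*Fix $\pi$. Let $\{\hat\theta_n\}$ be an estimator, let $V_n$ be real, integrable and $\mathcal S_n$-measurable, and let $I:\Theta\to\mathbf R$. Put $\beta=\sup I$ and $M=\{I=\beta\}$. There is a regular U-process with information function $I$, strict maximum $\{\hat\theta_n\}$ and $h_n^*(\Theta)=V_n$ a.s. for all $n$, if and only if:*

(3.13) *$I$ is upper semicontinuous, $EV_n\to\beta$, and $C\subset M$;*

(3.14) *the estimator is unanimous;*

(3.15) *a.s. $V_{n+1}\le A_{n+1}V_n$ for all $n$, with strict inequality exactly when the estimator splits at $n$;*

(3.16) *$M$ is a single point, or the estimator a.s. splits infinitely often.*

**Proof.** Put $\Delta_n=A_{n+1}V_n-V_{n+1}$.

*Necessity.* Condition (3.13) follows from Lemma 3.1, applied to $\Theta$ and to those sets $\{\theta\mid d(\theta,M)\ge\varepsilon\}$ that are nonempty. Condition (3.14) follows as in Theorem 3.4. By (2.2), a.s.

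$$\Delta_n(\omega)=\frac1{n+1}\sum_{i=1}^{n+1}\Big(V_n(\omega^{n,i})-h_n\big(\omega^{n,i},\hat\theta_{n+1}(\omega)\big)\Big).$$

The terms are nonnegative. They all vanish if and only if $\hat\theta_n(\omega^{n,i})=\hat\theta_{n+1}(\omega)$ for all $i$. By (3.14) this means that there is no split at $n$, which proves (3.15).

For (3.16), take $\theta\in M$ and put $v_n=V_n-h_n(\theta)\ge0$. Then $Ev_n\to0$ and $A_{n+1}v_n=v_{n+1}+\Delta_n$. Let $F_n\in\mathcal S_{n+1}$ be the event that there is no split at any $k\ge n$. Since $\Delta_n=0$ on $F_n$ and $F_n\subset F_{n+1}$,

$$E(v_n1_{F_n})=E(v_{n+1}1_{F_n})\le E(v_{n+1}1_{F_{n+1}}).$$

This nonnegative nondecreasing sequence tends to $0$, so it vanishes. Hence $\hat\theta_n=\theta$ a.s. on $F_n$. If $M$ has two points, it follows that $P(F_n)=0$ for all $n$.

*Sufficiency.* Choose an invariant Borel set $\Omega_0$ of full measure on which all the almost sure statements hold and the accumulation points form the set $C$. Put $q=0$ on $M$, and

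$$q(\theta)=\frac{\beta-I(\theta)}{E\rho_\infty(\theta)}\qquad(\theta\notin M).$$

The denominator is continuous, and it is positive off $M$ by (3.6) and (3.13). As $M$ is closed, $q$ is lower semicontinuous. By (3.15), all of Proposition 3.3 applies to $q$ and $\{\Delta_k\}$. Put $z=V_1-g$ on $\Omega_0$, and $z=0$ elsewhere.

The function $g$ is a sum of nonnegative lower semicontinuous functions of $\theta$. So $z$ is upper semicontinuous, and $z\le V_1$ a.s. Since $\sum_kE\Delta_k=EV_1-\beta$, (3.3) gives

$$Eg(\theta)=(\beta-I(\theta))+(EV_1-\beta).$$

Thus $z$ satisfies (3.1), and $Ez(\theta)=I(\theta)$.

Telescoping gives $A_nV_1=V_n+\sum_{k<n}A_n\Delta_k$. So $h_n=V_n-g_n$ by (3.7). By (3.8) the maximal value of $h_n$ is $V_n$, and it is attained at $\hat\theta_n$.

Let $\theta\ne\hat\theta_n$. If there is a split at some $k\ge n$, then $g_n(\theta)>0$ by (3.9). Otherwise the estimator is constant from time $n$ on, so $\hat\theta_n\in C\subset M$. In this case $M$ is a single point by (3.16). Hence $q(\theta)>0$, and (3.9) applies again. $\square$

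**Corollary 3.6**

*Let $\pi$ have no atoms, and let $\{V_n,\mathcal S_n\}$ be an integrable reversed submartingale with $\inf_nEV_n>-\infty$. Then there are $z_0,z_1\in L^1(P)$ such that $V_n=\max\{A_nz_0,A_nz_1\}$ a.s. for all $n$.*

**Proof.** We may assume $\mathbb X\subset\mathbf R$. Let $\Theta=\{0,1\}$, and let $\hat\theta_n$ be the indicator of $\{X_{n+1}>\max_{i\le n}X_i\}$. This estimator a.s. splits at every $n$. Apply (3.7) and (3.8) with $q=0$ and $\Delta_n=A_{n+1}V_n-V_{n+1}$, and put $z_j=V_1-g(j)$. These variables are integrable because $\sum_nE\Delta_n<\infty$. As above, $A_nz_j=V_n-g_n(j)$. $\square$

## 4. Ties and kernels of finite order

**1.** Condition (3.16) comes from the fact that a nonnegative martingale cannot leave zero. A martingale that becomes negative only rarely can leave zero, by making very large negative jumps. The next lemma shows that a bound on the kurtosis of the jumps prevents this.

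**Lemma 4.1**

*Let $K\ge1$, $\gamma=96^{-2}K^{-3}$ and $a>0$. Suppose that $ED=0$, $ED^2=s^2<\infty$, $ED^4\le Ks^4$ and $P\{a+D<0\}\le\gamma$. Then*

$$E\sqrt{(a+D)^+}\le\sqrt a\qquad\text{and}\qquad s\le9Ka.\tag{4.1}$$

**Proof.** We may assume $a=1$ and $s>0$. The Paley-Zygmund inequality gives $P\{|D|\ge s/2\}\ge1/(2K)$. Therefore

$$E\min\{|D|,D^2\}\ge\frac{\min\{s,s^2\}}{8K},\qquad ED^-=\tfrac12E|D|\ge\frac s{8K}.\tag{4.2}$$

On $\{D<-1\}$ we have $|D|\le D^2$. Two applications of the Cauchy-Schwarz inequality give

$$E\big(|D|1_{\{D<-1\}}\big)\le\min\{s\sqrt\gamma,\ s^2\sqrt{K\gamma}\}\le\frac{\min\{s,s^2\}}{96K}.\tag{4.3}$$

For all real $u$,

$$\sqrt{(1+u)^+}\le1+\frac u2-\frac{\min\{|u|,u^2\}}{12}+|u|1_{\{u<-1\}}.$$

For $u<-1$ the right side is positive. For $u\ge-1$ use the identity $1+u/2-\sqrt{1+u}=u^2/\big(2(1+\sqrt{1+u})^2\big)$. Taking expectations and using (4.2) and (4.3) proves the first claim. The second follows from $s/(8K)\le ED^-\le1+s/(96K)$. $\square$

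**2.** Let $f$ be a symmetric Borel function on $\mathbb X^m$. For $n\ge m$ put

$$U_n=A_nf=\binom nm^{-1}\sum_{J\subset\{1,\dots,n\},\ |J|=m}f(X_J).$$

The kernel is *canonical* if integrating out any one variable gives zero a.e. We use three known facts.

(4.4) *Strong law* (see [5]). If $f$ is integrable or nonnegative, then $U_n\to Ef$ a.s.

(4.5) *Bonami's inequality* [3]. A polynomial $D$ of degree at most $m$ in independent symmetric signs satisfies $ED^4\le9^m(ED^2)^2$.

(4.6) *Limit law* (see [16] and [5]). Let $Ef=0$ and $0<Ef^2<\infty$, and let $r$ be the order of the first nonzero Hoeffding projection of $f$. Then $n^{r/2}U_n$ converges in law to a nonzero element of the $r$-th Wiener chaos. Here $r=m$ if and only if $f$ is canonical.

**Theorem 4.2 (One-sided growth of U-statistics)**

*Suppose that $E|f|<\infty$ and $Ef=0$, and that $f$ is not a.e. zero. Then $L=\limsup_nn^{m/2}U_n$ is a.s. constant, and:*

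(4.7) *$L\ge c_m(Ef^2)^{1/2}$, where $c_m=\sqrt{m!}\;2^{-m/2}\,9^{-m-1}$;*

(4.8) *$L=\infty$ unless $m$ is even and $f$ is square integrable and canonical.*

*In particular, a.s. $U_n$ takes both signs infinitely often.*

**Proof.** The Hewitt-Savage law shows that $L$ is constant. The last assertion follows by applying (4.7) to $f$ and $-f$.

(4.7): We may assume $L<\infty$. Let $N_k$ be the value at time $2^k$ of a unit Poisson process independent of the observations. Put

$$\xi_k=\sum_{i\le N_k}\delta_{X_i},\qquad Y_k=m!\,2^{-km}\sum_{J\subset\{1,\dots,N_k\},\ |J|=m}f(X_J),\qquad\mathcal G_k=\sigma(\xi_j\mid j\ge k).$$

Given $\mathcal G_{k+1}$, the point process $\xi_k$ is obtained by keeping each point of $\xi_{k+1}$ independently with probability $1/2$. List the points of $\xi_{k+1}$, with multiplicity, as $x_1,\dots,x_{N_{k+1}}$. The conditional law of $Y_k$ is then that of

$$m!\,2^{-(k+1)m}\sum_{|J|=m}f(x_J)\prod_{i\in J}(1+\varepsilon_i)\tag{4.9}$$

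with independent symmetric signs $\varepsilon_i$.

The mean of (4.9) is $Y_{k+1}$, and $E|Y_k|\le E|f|$. So $\{Y_k,\mathcal G_k\}$ is a reversed martingale. Since $N_k/2^k\to1$, it tends to $0$ a.s. by (4.4), and hence in $L^1$. By (4.5), its increments satisfy conditionally the moment assumptions of Lemma 4.1 with $K=9^m$.

Let $s_k^2$ be the variance of (4.9). It is at least the sum of the squared coefficients of degree $m$. Applying (4.4) to $f^2$, we get

$$\liminf_{k\to\infty}2^{km/2}s_k\ge\sqrt{m!}\;2^{-m/2}(Ef^2)^{1/2}\qquad\text{a.s.}\tag{4.10}$$

Take $b>\max\{L,0\}$ and put $b_k=b\,2^{-km/2}$. Then a.s. $Y_k\le b_k$ for all large $k$. So the events $B_k=\bigcup_{j\ge k}\{Y_j>b_j\}$ satisfy $P(B_k)\to0$. With $\gamma$ from Lemma 4.1, define

$$F_k=\bigcap_{j\ge k}\Big\{Y_{j+1}\le b_{j+1},\ \ P(Y_j>b_j\mid\mathcal G_{j+1})\le\gamma\Big\}\in\mathcal G_{k+1}.$$

Doob's maximal inequality for the reversed martingale $P(B_k\mid\mathcal G_{j+1})$, $j\ge k$, gives $P(F_k^c)\le(1+1/\gamma)P(B_k)$. Hence $1_{F_k}\uparrow1$ a.s.

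Fix $k$, and for $j\ge k$ put $e_j=E\big(\sqrt{(b_k-Y_j)^+}\,1_{F_j}\big)$. On $F_j$ we have $a:=b_k-Y_{j+1}>0$. With $D=Y_{j+1}-Y_j$, the event $\{a+D<0\}$ is contained in $\{Y_j>b_j\}$. So Lemma 4.1 applies on $F_j$, conditionally on $\mathcal G_{j+1}$, and gives

$$e_j\le E\big(\sqrt{(b_k-Y_{j+1})^+}\,1_{F_j}\big)\le e_{j+1}.$$

Also $e_j\le(b_k+E|Y_j|)^{1/2}$, which tends to $\sqrt{b_k}$. Therefore $e_{k+1}\le\sqrt{b_k}$.

The second part of (4.1), at $j=k$, gives $s_k\le9K(b_k-Y_{k+1})$ on $F_k$. Consequently

$$E\big(\sqrt{s_k/b_k}\;1_{F_k}\big)\le\sqrt{9K/b_k}\;e_{k+1}\le\sqrt{9K}.$$

Let $k\to\infty$. Fatou's lemma and (4.10) give $c_m(Ef^2)^{1/2}\le b$. Let $b\downarrow\max\{L,0\}$. Since $Ef^2>0$, we obtain (4.7).

(4.8): Suppose $L<\infty$. Then $Ef^2<\infty$ by (4.7). Let $W$ be the limit in (4.6). If $P\{W>c\}>0$, then $n^{r/2}U_n>c$ infinitely often with positive probability, and hence a.s. Thus

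$$\limsup_{n\to\infty}n^{r/2}U_n\ge\operatorname{ess\,sup}W>0\qquad\text{a.s.}\tag{4.11}$$

This forces $r=m$. The variable $W$ is unbounded, because its conditional expectation given sufficiently many Gaussian coordinates is a nonconstant polynomial. If $m$ is odd, its law is also symmetric, and (4.11) would give $L=\infty$. $\square$

**3.** For a finite parameter set we can now say exactly which tied parameters may keep returning as the maximum point.

**Corollary 4.3**

(4.12) *Let a U-process have an integrable kernel of order $m$, and let $I(\theta_0)=I(\theta_1)$. If a.s. $h_n(\theta_0)\ge h_n(\theta_1)-o(n^{-m/2})$, then $h_n(\theta_0)=h_n(\theta_1)$ a.s. for all $n\ge m$.*

(4.13) *Let $\Theta$ be finite and $\emptyset\ne C\subset M\subset\Theta$. For a suitable law $\pi$ there is a U-process with an integrable kernel and a strict maximum for which these are the sets $C$ and $M$. The kernel can be chosen of finite order if and only if $C=M$ or $C$ has at least two points.*

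**Proof.** (4.12): Apply (4.7) to $f=h_m(\theta_1)-h_m(\theta_0)$.

(4.13): Suppose that $C=M$ or $|C|\ge2$. Let $X_1$ be standard Gaussian in $\mathbf R^C$, and let $\bar x$ be the mean of its coordinates. Let $z(\theta)$ be the $\theta$-th coordinate of $X_1$ for $\theta\in C$. Put $z(\theta)=\bar x$ on $M\setminus C$, and $z(\theta)=\bar x-1$ off $M$. The maximum is strict and uniformly distributed on $C$ for each $n$. So this kernel of order one has the required sets.

Suppose that $C=\{\theta_0\}\ne M$. A strict maximum must then equal $\theta_0$ eventually, and (4.12) excludes finite order. For an example of infinite order, let $\pi$ be uniform on $[0,1]$, and for $k\ge1$ put

$$R_k=2^k\,1\{X_{2^k}>X_i\text{ for all }i<2^k\}.\tag{4.14}$$

Almost surely $A_nR_k=R_k$ for $n<2^k$, and $A_nR_k=1$ for $n\ge2^k$. By the Borel-Cantelli lemma, $R_k=0$ for all large $k$. The bounded variable $\zeta=\sum_k4^{-k}(R_k-1)$ has mean zero, and

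$$A_n\zeta=\sum_{k:\,2^k>n}4^{-k}(R_k-1).$$

Almost surely this is negative for all large $n$. It is also a.s. never zero, because $\sum_{2^k>n}4^{-k}$ is not a dyadic rational. Put $z(\theta_0)=0$, $z=-1$ off $M$, and $z(\theta)=a_\theta\zeta$ on $M\setminus C$, with distinct numbers $a_\theta>0$. The maximum is strict and eventually equal to $\theta_0$. $\square$

## 5. Examples and closing remarks

**1.** The first two examples separate the three classes of criteria: reversed submartingales, U-processes, and U-processes of finite order.

**Example 5.1**

Let $X_1\sim N(t,1)$ and $\Theta=[-\infty,\infty]$. Hodges' estimator $\hat\theta_n=\bar X_n1\{|\bar X_n|>n^{-1/4}\}$ converges a.s. to $t$. By Theorem 2.1 it is the strict maximum of one observable admissible family, with $M=\{t\}$ for every $t$.

With positive probability $X_1,\dots,X_{n+1}$ all lie strictly between $(n+1)^{-1/4}$ and $n^{-1/4}$. Then every leave-one-out estimate is $0$, while $\hat\theta_{n+1}\ne0$. So this estimator is not the strict maximum of any U-process.

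**Example 5.2**

Let $\pi$ be uniform on $\Theta=[0,1]$. Let $\hat\theta_n$ be the fractional part of $X_1+\dots+X_n$, raised to the power $n^2$. Since $P\{\hat\theta_n>\varepsilon\}\le n^{-2}\log(1/\varepsilon)$, we have $\hat\theta_n\to0$ a.s. The estimator a.s. splits at every $n$. By Theorem 3.4 it is the strict maximum of a bounded Lipschitz U-process with $M=\{0\}$.

No regular U-process of a finite order $m$ with $M=\{0\}$ has this maximum. Otherwise, with $F=[1/2,1]$, Lemma 3.1 gives $k\ge m$ such that $f=h_k^*(F)-h_k(0)$ has negative mean. Take $n>k$. On the event $B=\{\hat\theta_n\in F\}$ we have

$$A_nf\ge h_n^*(F)-h_n(0)\ge0.$$

But $B$ has positive probability and is independent of any $k$ of the first $n$ observations. Hence $E(1_BA_nf)=P(B)\,Ef<0$, a contradiction.

**2.** The next example shows that the exceptional case in (4.8) occurs for every even $m$, and determines $L$ for $m=2$.

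**Example 5.3**

Let the $X_i$ be symmetric signs and $f=-x_1\cdots x_m$, with $m$ even. Put $Q_j=j!\,n^{-j/2}\sum_{|J|=j}\prod_{i\in J}X_i$, where $J\subset\{1,\dots,n\}$. Then

$$Q_{j+1}=Q_1Q_j-j\,\frac{n-j+1}{n}\,Q_{j-1}.$$

So $Q_m$ is a monic polynomial of even degree in $Q_1$, with coefficients bounded in $n$. It is therefore bounded below uniformly in $n$. Since $n^{m/2}U_n=-(1+o(1))Q_m$, we get $L<\infty$.

Now let $m=2$, and let $f$ be square integrable and canonical, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\varphi_j$. The limit in (4.6) is $\sum_j\lambda_j(Z_j^2-1)$ with independent standard Gaussian $Z_j$. By (4.11), $L=\infty$ if some $\lambda_j>0$, and otherwise $L\ge\sum_j|\lambda_j|$.

In the latter case equality holds. If the sum is finite, put $\Psi=(|\lambda_j|^{1/2}\varphi_j)_j$. Then

$$n(n-1)U_n=\sum_{i\le n}\|\Psi(X_i)\|^2-\Big\|\sum_{i\le n}\Psi(X_i)\Big\|^2,$$

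and the strong law gives $L\le E\|\Psi(X_1)\|^2=\sum_j|\lambda_j|$.

**3.** Without domination, [15] describes the limit points and the accumulation points of approximating maximums through the functions

$$\bar H_0(\theta)=\inf_{r>0}\liminf_{n\to\infty}h_n^*(b(\theta,r)),\qquad\bar H(\theta)=\inf_{r>0}\limsup_{n\to\infty}h_n^*(b(\theta,r)),$$

where $b(\theta,r)$ is the open ball. They are upper semicontinuous and satisfy $I\le\bar H_0\le\bar H$. For bounded functions on a space without isolated points there is no further restriction.

**Example 5.4**

Let $\Theta$ have no isolated points. Let $I\le H_0\le H$ be bounded, with $I$ Borel and $H_0,H$ upper semicontinuous. Choose pairwise disjoint finite $1/k$-nets $D_k$. For $\theta\in D_k$, let $c(\theta)$ be the supremum over the closed $1/k$-ball at $\theta$ of $H$ if $k$ is even, and of $H_0$ if $k$ is odd. With $\pi$ and $R_k$ as in (4.14), put

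$$z(\theta)=I(\theta)+(c(\theta)-I(\theta))(R_k-R_{k+1})\qquad(\theta\in D_k),$$

and put $z=I$ off $\bigcup_kD_k$. Then $Ez=I$.

Almost surely, for large $k$ and $2^k\le n<2^{k+1}$, we have $h_n=c$ on $D_k$ and $h_n=I$ elsewhere. For fixed $r$ and large even $k$, it follows that $h_n^*(b(\theta,r))$ lies between $H(\theta)$ and $\sup_{b(\theta,2r)}H$. For large odd $k$ the same holds with $H_0$. Hence $\bar H=H$ and $\bar H_0=H_0$.

**4.** The U-processes of Section 3 are in general not observable, even when their maximum points are. This cannot be avoided, since a U-process whose $m$-th member depends only on $X_1,\dots,X_m$ has order $m$ from then on. We have not characterized the estimators that arise from a fixed finite order; Corollary 4.3 and Example 5.2 give two obstructions. We also do not know whether equality holds in (4.11) for canonical kernels of even order $m\ge4$.

## REFERENCES

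[1] ADAMCZAK, R. *and* LATAŁA, R. (2008). The LIL for canonical U-statistics. *Ann. Probab.* 36 (1023-1058).

[2] BARCZY, M. *and* PÁLES, Zs. (2024). Axiomatic characterisation of generalized ψ-estimators. Preprint, arXiv.

[3] BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20 (335-402).

[4] CHUNG, K. L. *and* FUCHS, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6.

[5] DE LA PEÑA, V. H. *and* GINÉ, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

[6] GILAT, D. (1977). Every nonnegative submartingale is the absolute value of a martingale. *Ann. Probab.* 5 (475-481).

[7] GILBOA, I. *and* SCHMEIDLER, D. (2003). Inductive inference: an axiomatic approach. *Econometrica* 71 (1-26).

[8] GINÉ, E. *and* ZINN, J. (1994). A remark on convergence in distribution of U-statistics. *Ann. Probab.* 22 (117-125).

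[9] GUNDY, R. F. (1967). The martingale version of a theorem of Marcinkiewicz and Zygmund. *Ann. Math. Statist.* 38 (725-734).

[10] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (13-30).

[11] HOFFMANN-JØRGENSEN, J. (1992). Asymptotic likelihood theory. *Proc. Funct. Anal.* III (Dubrovnik 1989), *Various Publ. Ser.* No. 40 (5-192).

[12] LATAŁA, R. *and* ZINN, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* 28 (1908-1924).

[13] LE CAM, L. *and* SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31 (140-150).

[14] MANOLE, T. *and* RAMDAS, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69 (4641-4658).

[15] PESKIR, G. (1998). Consistency of statistical models described by families of reversed submartingales. *Probab. Math. Statist.* 18 (289-318).

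[16] RUBIN, H. *and* VITALE, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8 (165-170).

[17] STONE, C. (1969). The growth of a random walk. *Ann. Math. Statist.* 40 (2203-2206).

[18] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20 (595-601).

[19] YOUNG, H. P. (1975). Social choice scoring functions. *SIAM J. Appl. Math.* 28 (824-838).
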